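\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the Limits of Spatial Averaging in Covariance-Based Estimation of Autoregressive Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The autoregressive (AR) coefficients of a fading channel can be estimated from sample covariances averaged over $N$ antennas and $T$ time slots. For a fixed channel, the squared error is of order $1/(NT)$. We ask whether this rate can hold uniformly over channels, for any function of the averaged covariances up to lag $L$. We assume independent antennas, a Gaussian AR($p$) channel with real coefficients, and fixed known noise variances. For $p\ge2$ and channels with one slow real mode and power at most $P$, we show that the minimax mean square error is of order $1/(NT)+\min\{P/(NT^2),1/L\}$, provided that $T$ is large, $N\gtrsim T$ and $p\le L\le T/3$. For $p\ge3$ and arbitrary stable channels of unbounded power, even all $T$ lags leave a worst-case error of order at least $1/T$, however many antennas are used. In contrast, when $N\gtrsim T\ge 2p$, least squares on the raw data attains $1/(NT)$ over all stable channels. The lower bounds carry over to linear channel tracking.
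\end{abstract}

\section{Introduction}

Autoregressive (AR) processes are standard models of time-varying fading, and their coefficients determine the Kalman filters used to predict the channel \cite{Baddour,Kim}. A receiver with $N$ uncorrelated antennas sees $N$ independent realizations of the same process. Vinogradova, Fodor and Hammarberg \cite{VFH} exploit this by averaging the sample covariances over the antennas and over $T$ time slots, and then solving the Yule--Walker equations. For $N$ and $T$ of the same order, their Theorem~1 states that
\begin{equation}\label{source}
\mathbb{P}\big[|\hat a_i-a_i|>\epsilon\big]\le \frac{K''}{\epsilon^2NT},
\end{equation}
where $K''$ is an unspecified constant that may depend on the channel. The factor $N$ is the gain from spatial averaging. The underlying Toeplitz covariance estimates are analyzed in \cite{VCH}, and under long-range dependence in \cite{TY}.

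Slow fading places poles near the unit circle, where sample covariances are known to suffer from spectral leakage. Dahlhaus \cite{Dahlhaus} showed that the untapered Whittle estimate is not optimal for sharply peaked spectra, and that tapering the data repairs it. Das, Subba Rao and Yang \cite{DSY} trace the bias of the periodogram to the ends of the observation window and correct it by extrapolating the data. These works study particular estimators for one realization. The bounds in \cite{BK,PF} apply to general estimators built on finitely many sample covariances, but for a fixed process as $T\to\infty$, where the loss is a constant factor. With access to the raw data, least squares needs no stability margin when the state is observed \cite{Simchowitz,TFS}, and minimax rates for noisy observations with a stability margin are given in \cite{DD}. To our knowledge, it has not been determined whether some other processing of the averaged covariances could retain the factor $N$ uniformly.

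In this paper, we show that no such processing exists once the channel power is allowed to be large. For channels with one slow real mode, we find the minimax rate of all estimators based on the lags $0,\ldots,L$, when $p\le L\le T/3$ and $N\gtrsim T$. The rate $1/(NT)$ survives exactly when the channel power is $O(T)$ times the process noise variance. For orders $p\ge3$ and unbounded power, we show that the entire $T\times T$ Toeplitz estimate cannot give a worst-case rate better than $1/T$, for any $N$. The loss comes from reducing the data to the averaged covariances, since a classical estimator on the raw data attains $1/(NT)$ uniformly when $N\gtrsim T$.

Section~\ref{Sec:Sys} describes the model. Section~\ref{Sec:Est} states the results on coefficient estimation, and Section~\ref{Sec:App} applies them to channel tracking. Section~\ref{Sec:Con} concludes, and the Appendix contains the proofs.

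\section{System Model}\label{Sec:Sys}

\subsection{AR($p$) channel and observations}
We use the model of \cite{VFH}, scaled so that the process noise has unit variance. For $n=1,\ldots,N$,
\[
h_n(t)=\sum_{i=1}^p a_ih_n(t-i)+x_n(t),\qquad y_n(t)=h_n(t)+w_n(t),
\]
where all $x_n(t)\sim\CN(0,1)$ and $w_n(t)\sim\CN(0,\sigma^2)$ are independent, and $\sigma^2\ge0$ is known. Write
\[
A(z)=1-\sum_{i=1}^pa_iz^i=\prod_{j=1}^p(1-\zeta_jz),
\]
and call the $\zeta_j$ the poles. The vector $a$ lies in the set $\cA\subset\R^p$ on which all $|\zeta_j|<1$, and each $h_n$ is stationary. Its covariance $r(k)=\E[h_n(t+k)\overline{h_n(t)}]$ is real and even, and its spectral density $|A|^{-2}$ is at least $4^{-p}$. We observe $\by(t)=(y_n(t))_n\in\C^N$ for $t=0,\ldots,T-1$.

\subsection{Covariance-based estimators}
With $\langle u,u'\rangle=\sum_nu_n\overline{u'_n}$, define the lag sums
\[
s(k)=\sum_{t=0}^{T-1-k}\langle\by(t+k),\by(t)\rangle,\qquad s(-k)=\overline{s(k)},\qquad k\ge0 .
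\]
The biased and unbiased estimators of \cite{VFH} are functions of $s(0),\ldots,s(p)$. The Toeplitz estimates of \cite{VCH} and the antenna-averaged periodogram are functions of $s(0),\ldots,s(T-1)$. For a class $\mathcal C\subset\cA$, let
\[
\cM_L(\mathcal C)=\inf_{\hat a}\ \sup_{a\in\mathcal C}\ \E|\hat a-a|^2,
\]
where the infimum is over all measurable functions of $s(0),\ldots,s(L)$.

\subsection{Channel class and notation}
For $2\le P\le\infty$, let $\cA_1(P)$ be the class of channels with at most one slow mode and power at most $P$. It consists of the $a$ such that $r(0)\le P$ and $A(z)=(1-\rho z)B(z)$, where $0\le\rho<1$ and the $p-1$ poles associated with $B$ have modulus at most $1/2$.

We write $\bd(t)=\by(t)-\by(t-1)$ and
\[
v(k)=r(k-1)-r(k),\qquad q(k)=2r(k)-r(k-1)-r(k+1).
\]
Thus $q$ is the covariance of the increments of $h_n$. The entries of $\bd$ have covariance $q_\sigma(k)=q(k)+2\sigma^21_{k=0}-\sigma^21_{|k|=1}$, and for $k\ge1$,
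\begin{equation}\label{dy}
\E[d_n(k)\overline{y_n(0)}]=-v(k)-\sigma^21_{k=1}.
\end{equation}

A constant $\gamma>0$ is fixed throughout. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $p$, $\sigma^2$ and $\gamma$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\TV$ is the total variation distance between laws.

\section{Limits on the Estimation of the AR Coefficients}\label{Sec:Est}

The first subsection identifies the source of the loss, and the second gives two auxiliary lemmas. The main results follow in the third.

\subsection{Boundary terms in the lag sums}
\begin{lemma}\label{L:id}
Let $g(k)=2s(k)-s(k-1)-s(k+1)$. Then $g(0)=|\by(0)|^2+|\by(T-1)|^2+\sum_{t=1}^{T-1}|\bd(t)|^2$, and for $1\le k\le T-1$,
\begin{equation}\label{gk}
g(k)=\langle\bd(k),\by(0)\rangle-\langle\by(T-1),\bd(T-k)\rangle+\sum_{t=1}^{T-1-k}\langle\bd(t+k),\bd(t)\rangle .
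\end{equation}
\end{lemma}
\begin{proof}
Extend $\by$ by zero outside the window. Its difference sequence is $\by(0),\bd(1),\ldots,\bd(T-1),-\by(T-1)$, and the lag sums of this sequence are the $g(k)$.
\end{proof}

Informally, a change $\Delta$ in a fast pole moves the last sum in \eqref{gk} by about $NT\Delta$ at small lags. The two boundary terms fluctuate by about $\sqrt{Nr(0)}$ at every lag, and they hide this change when $\Delta^2\ll r(0)/(NT^2)$. These terms do carry information on the pole. However, they see the increments only along the directions $\by(0)$ and $\by(T-1)$, so they supply about $L$ samples, whatever the value of $N$.

\subsection{Auxiliary results}
The next lemma lets us discard quadratic terms in a dimension that grows with $L$. Its proof uses the classical change of variables for Gaussian measures \cite{Ramer}.

\begin{lemma}\label{L:tv}
Let $\xi$ be a standard real Gaussian vector, $\Lambda$ a matrix with $\Lambda\Lambda^{\sf T}\succeq\lambda^2I$ for some $\lambda>0$, and $Q$ a polynomial map of degree at most two. Then, for an absolute constant $C$,
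\[
\TV\big(\Lambda\xi+Q(\xi),\Lambda\xi\big)\le C\lambda^{-1}\big(\E|Q(\xi)|^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{A:tv}.\end{proof}

For the upper bounds, we need moments that identify $a$ stably as $\rho\to1$.

\begin{lemma}\label{L:cov}
Let $p\ge2$ and let $\cK$ be the closure of $\cA_1(\infty)$.

(i) On $\cA_1(\infty)$, we have $|v(k)|\lesssim1$, $\sum_k|q(k)|\lesssim1$, $|q(k)|\lesssim r(0)^{-1}+(2/3)^{|k|}$ and $\sum_kr(k)^2\lesssim r(0)^3$.

(ii) The functions $v(1),\ldots,v(p-1)$ and
\[
\Psi(a)=\Big(\frac{r(1)}{r(0)},\ldots,\frac{r(p)}{r(0)},\,q(1),\ldots,q(p-1)\Big)
\]
extend to Lipschitz maps on $\cK$, and $|a-a'|\lesssim|\Psi(a)-\Psi(a')|$ there.
\end{lemma}
\begin{proof}See Appendix~\ref{A:cov}.\end{proof}

\subsection{Minimax rates: main results}
\begin{theorem}\label{T:one}
Let $p\ge2$. There is $T_0=T_0(p,\sigma^2,\gamma)$ such that, for $T\ge T_0$, $N\ge\gamma T$, $p\le L\le T/3$ and $2\le P\le\infty$,
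\begin{equation}\label{rate}
\cM_L(\cA_1(P))\asymp\frac1{NT}+\min\Big\{\frac{P}{NT^2},\ \frac1L\Big\}.
\end{equation}
The upper bound is attained by an estimator that does not use $P$.
\end{theorem}
\begin{proof}See Appendices~\ref{A:low} and~\ref{A:up}.\end{proof}

For the lags used in \cite{VFH}, that is $L=p$, the risk is therefore bounded away from zero once $P\ge NT^2$. The lower bound is proved in probability. Hence, under the conditions of the theorem, any function of $s(0),\ldots,s(L)$ that satisfies \eqref{source} throughout $\cA_1(P)$ has
\[
K''\gtrsim1+\min\{P/T,\ NT/L\}.
\]
This does not contradict \cite{VFH}, where the channel is fixed. The obstruction appears only for $P\gg T$, which is a regime of high signal-to-noise ratio.

With a conjugate pair of slow poles, the bound $1/L$ extends to all lags.

\begin{theorem}\label{T:two}
There is an absolute constant $c>0$ such that, for all $p\ge3$, $\sigma^2\ge0$, $N\ge2$ and $1\le L\le T-1$,
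\[
\cM_L(\cA)\ge c/L .
\]
In particular, every function of the full Toeplitz covariance estimate, or of the averaged periodogram, has worst-case risk at least $c/T$ over $\cA$.
\end{theorem}
\begin{proof}See Appendix~\ref{A:two}.\end{proof}

The channels in this proof have $A(z)=(1-2\rho z\cos\omega+\rho^2z^2)(1-bz)$ with $\rho\to1$, so their power is unbounded. The frequency $\omega$ can be arbitrarily small. The first factor then has coefficients close to $(2,-1)$, like the AR(2) approximation of Jakes' model used in \cite{VFH}.

The last theorem gives two comparisons. Part (a) shows that the information is present in the raw data. It uses the classical bias-compensated least squares estimator \cite{Soderstrom}, and is a counterpart for noisy observations of the many-trajectory rate in \cite{TFS}. Part (b) shows that Theorem~\ref{T:one} needs an upper limit on $L$, and that Theorem~\ref{T:two} fails on $\cA_1(\infty)$.

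\begin{theorem}\label{T:ach}
Let $N\ge\gamma T$.

(a) If $p\ge1$ and $T\ge2p$, there is an estimator based on $\by(0),\ldots,\by(T-1)$ with $\sup_{a\in\cA}\E|\hat a-a|^2\lesssim1/(NT)$.

(b) If $p\ge2$, $T\ge T_0$ and $N\le T/\gamma$, then $\cM_{T-1}(\cA_1(\infty))\lesssim1/(NT)$.
\end{theorem}
\begin{proof}See Appendix~\ref{A:ach}.\end{proof}

\section{Application to Channel Tracking}\label{Sec:App}
Suppose that the lag sums are used to choose a linear predictor $\hat h(t)=\sum_{j\ge1}\phi_jy(t-j)$ with $\sum_j|\phi_j|^2<\infty$. The predictor is then run on an independent realization of the same channel. This includes any stable steady-state Kalman predictor built from estimated coefficients. The \emph{tracking gap} is its mean square error minus that of the genie predictor, which knows $a$.

\begin{corollary}\label{C:track}
Consider any rule that chooses $(\phi_j)$ from $s(0),\ldots,s(L)$. Under the conditions of Theorem~\ref{T:one}, its worst expected tracking gap over $\cA_1(P)$ is at least a constant times the right side of \eqref{rate}. Under those of Theorem~\ref{T:two}, its worst expected gap over $\cA$ is at least $c(p,\sigma^2)/L$, with $c(p,\sigma^2)>0$.
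\end{corollary}
\begin{proof}See Appendix~\ref{A:track}.\end{proof}

\section{Conclusions}\label{Sec:Con}
We studied how much of the spatial averaging gain can be recovered from averaged sample covariances. With one slow real mode, $N\gtrsim T$ and $p\le L\le T/3$, the gain starts to erode when the channel power exceeds the order of $T$. The risk stops depending on $N$ when the power reaches $NT^2/L$. For $p\ge3$ and unbounded power, no number of lags restores the gain. We have not determined the rate for one slow mode when $T/3<L<T-1$, nor whether the bound of Theorem~\ref{T:two} is attained over all of $\cA$.

\section{Appendix}
We use three standard facts.
\begin{enumerate}
\item[(F1)] If $e\sim\CN(0,\Gamma)$, then $\var(e^{\sf H}Me)=\|\Gamma^{1/2}M\Gamma^{1/2}\|_F^2$.
\item[(F2)] Two centered Gaussian laws on $\R^m$ with $(1-\eta)\Gamma\preceq\Gamma'\preceq(1+\eta)\Gamma$ and $\eta\le1/2$ have $\TV\le C\eta\sqrt m$, with $C$ absolute. Translating a Gaussian law of covariance $\succeq\lambda^2I$ by $u$ moves it by at most $|u|/\lambda$ in $\TV$. Both bounds follow from Pinsker's inequality.
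\item[(F3)] Suppose that two parameters are at distance $D$ in some pseudometric, and that the laws of a statistic under them have $\TV\le1/2$. Then, under one of the two, any estimator based on that statistic errs by at least $D/2$ with probability at least $1/4$. This is Le Cam's method \cite[Ch.~2]{Tsybakov}.
\end{enumerate}

\subsection{Proof of Lemma~\ref{L:tv}}\label{A:tv}
Let $F=\Lambda^{\sf T}(\Lambda\Lambda^{\sf T})^{-1}Q$. Then $\Lambda(\xi+F(\xi))=\Lambda\xi+Q(\xi)$ and $\varepsilon^2:=\E|F|^2\le\lambda^{-2}\E|Q|^2$. It suffices to show that $\TV(\xi+F(\xi),\xi)\le C\varepsilon$.

Since $F$ has degree at most two, its Hermite expansion shows that its Jacobian satisfies $\E\|DF\|_F^2\le2\varepsilon^2$. The set $\Omega=\{\|DF\|_F\le1/2\}$ therefore has probability at least $1-8\varepsilon^2$. It is convex because $DF$ is affine, so $\xi\mapsto\xi+F(\xi)$ is injective on $\Omega$. Changing variables in the integral of the minimum of the two densities gives
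\[
1-\TV(\xi+F(\xi),\xi)\ge\E\big[1_\Omega\min\{1,e^{-U}\}\big],\qquad U=\xi^{\sf T}F+\tfrac12|F|^2-\log\det(I+DF).
\]
On $\Omega$, we have $|\log\det(I+DF)-\tr DF|\le\|DF\|_F^2$. Gaussian integration by parts gives
\[
\E(\xi^{\sf T}F-\tr DF)^2=\E|F|^2+\E\tr\big((DF)^2\big)\le3\varepsilon^2 .
\]
Hence $\TV\le8\varepsilon^2+\E[1_\Omega|U|]\le\sqrt3\,\varepsilon+11\varepsilon^2$. As $\TV\le1$, the lemma follows.

\subsection{Proof of Lemma~\ref{L:cov}}\label{A:cov}
(i) If $\rho\le3/4$, then $r(0)\asymp1$ and $|r(k)|\lesssim(4/5)^{|k|}$, which gives all four bounds. Let $\rho\ge3/4$ and $k\ge0$. In
\[
r(k)=\frac1{2\pi i}\oint_{|z|=1}\frac{z^{k-1}\,dz}{A(z)A(1/z)},
\]
move the contour to $|z|=2/3$, crossing only the pole $z=\rho$. This gives
\begin{equation}\label{res}
r(k)=\frac{\mu\rho^k}{1-\rho}+\tilde r(k),\qquad\mu=\frac1{(1+\rho)B(\rho)B(1/\rho)}\asymp1,\qquad|\tilde r(k)|\lesssim(2/3)^k .
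\end{equation}
Since $|B|\asymp1$ on the unit circle, $r(0)\asymp(1-\rho)^{-1}$. The bounds follow from \eqref{res} and its first two differences.

(ii) Near a point of $\cK$ with $\rho=1$, the pair $(\rho,B)$ is a smooth coordinate system for $a$, because $B(1)\ne0$. Both $\mu$ and $\tilde r(k)$ are smooth across $\rho=1$. By \eqref{res}, so are $v(k)$, $q(k)$ and $r(k)/r(0)$. All these functions are also smooth on $\cA$, so they are Lipschitz on the compact set $\cK$. By compactness, the reverse inequality follows if $\Psi$ is injective on $\cK$ and has an injective differential at each point.

Where $\rho<1$, the Yule--Walker equations express $a$ as a smooth function of the ratios $r(k)/r(0)$. These points are distinguished from those with $\rho=1$ by $r(1)/r(0)<1$.

Where $\rho=1$, dominated convergence in the spectral integral shows that $q$ is the covariance of the AR process with polynomial $B$ and unit innovation variance. Thus
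\begin{equation}\label{minq}
\min_{b_0=1}\ \sum_{i,j=0}^{p-1}b_ib_j\,q(i-j)=1,
\end{equation}
and the coefficients of $B$ are the unique minimizer. The minimum is strictly increasing in $q(0)$. So $q(1),\ldots,q(p-1)$ determine $q(0)$, and then $B$.

It remains to check the differential at $\rho=1$. The differential of $r(1)/r(0)=1-v(1)/r(0)$ is $(v(1)/\mu)\,d\rho$, and $v(1)=q(0)/2>0$. So a tangent vector annihilated by $d\Psi$ has $d\rho=0$ and $dq(1)=\cdots=dq(p-1)=0$. Differentiating \eqref{minq} gives $dq(0)=0$, and the Yule--Walker equations give $dB=0$.

\subsection{Proof of Theorem~\ref{T:one}: lower bound}\label{A:low}
First compare $A=1$ with $A=1-\Delta z$, where $\Delta$ is a small multiple of $(NT)^{-1/2}$. The covariances of the whole data agree within a factor $1\pm O(\Delta)$, so (F2) and (F3) give the term $1/(NT)$.

This term dominates when $P\le C_1T$, for any fixed $C_1$. We may thus assume that $P\ge C_1T$ and, by monotonicity, that $P<\infty$. Set
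\[
\Delta^2=c_0\min\{P/(NT^2),\,1/L\}.
\]
We choose $C_1$ large and $c_0$ small at the end. The implied constants below do not depend on them.

\emph{Step 1: two channels of equal power.} Under $H_0$, let $A=1-\rho z$ with $P(1-\rho^2)=1$, so that $r(k)=P\rho^{|k|}$. Under $H_1$, let $A=(1-\rho'z)(1-\Delta z)$, where $\rho'\in(0,1)$ solves
\[
r'(0)=\frac{1+\rho'\Delta}{(1-\rho'^2)(1-\Delta^2)(1-\rho'\Delta)}=P .
\]
Both channels lie in $\cA_1(P)$, and their coefficients $a_2$ differ by $\rho'\Delta\ge\Delta/2$. We have $P(1-\rho'^2)=1+O(\Delta)$, hence $\rho'-\rho=O(\Delta/P)$. Partial fractions give
\[
r'(k)=(P-\beta)\rho'^{|k|}+\beta\Delta^{|k|},\qquad\beta=\frac{-\Delta}{(1-\Delta^2)(\rho'-\Delta)(1-\rho'\Delta)}=O(\Delta).
\]
Taking differences, we get for $1\le k\le T$
\begin{equation}\label{diffs}
\begin{gathered}
|v(k)|\lesssim1,\qquad q(0)=2/(1+\rho)\ge1,\qquad|q(k)|\lesssim1/P,\\
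|v(k)-v'(k)|\lesssim\Delta,\qquad|q(0)-q'(0)|\lesssim\Delta,\qquad|q(k)-q'(k)|\lesssim\Delta/P+\Delta^k .
\end{gathered}
\end{equation}

\emph{Step 2: splitting off a constant.} Represent a sequence $y\in\C^T$ by
\[
e(y)=\big(y(0)/\sqrt T,\,d(1),\ldots,d(T-1)\big).
\]
Let $P_*=P-C_2T$. Let $\Gamma_i$ be the covariance of $e(y_n)$ under $H_i$, with $P_*/T$ subtracted from its first diagonal entry. That entry becomes $C_2+\sigma^2/T$ under both hypotheses.

By \eqref{dy} and \eqref{diffs}, the rest of the first column has norm at most some $C_3=O(1)$. The remaining Toeplitz block has norm $O(1)$. It is $\succeq I/2$ for $C_1$ large and $c_0$ small, since its channel part is diagonally dominant and its noise part is positive semidefinite. Take $C_2=4C_3^2+1$ and $C_1\ge2C_2$. Then $P_*\ge P/2$ and, by \eqref{diffs},
\begin{equation}\label{Gam}
\Gamma_i\succeq I/4,\qquad\|\Gamma_i\|\lesssim1,\qquad\|\Gamma_0-\Gamma_1\|\lesssim\Delta .
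\end{equation}
We can therefore write $y_n(t)=c_n+\tilde y_n(t)$, with independent $c_n\sim\CN(0,P_*)$ and $e_n=e(\tilde y_n)\sim\CN(0,\Gamma_i)$.

Both the lag sums and the law of $(\tilde y_n)_n$ are invariant under unitary maps of $\C^N$. Conditionally on $(c_n)_n$, we may thus replace this vector by $(\alpha,0,\ldots,0)$, where $\alpha$ is its norm. Under both hypotheses, $\alpha^2/P_*$ is a Gamma variable of shape $N$. By Chernoff's bound, $\alpha^2\ge NP/200$ except with probability at most $0.03$. We condition on such a value of $\alpha$.

\emph{Step 3: coordinates for the statistic.} The vector
\[
W=\Big(\frac{s(0)}{T^{3/2}},\ \frac{g(0)}{\sqrt T},\ \frac{\im s(1)}{\sqrt T},\ g(1),\ldots,g(L-1)\Big)\in\R^3\times\C^{L-1}=\R^{2L+1}
\]
is an invertible linear function of $s(0),\ldots,s(L)$. It is a sum of single-antenna contributions $W(y_n)$. For $u\in\R^{2L+1}$, write $u^{\sf T}W(y)=e(y)^{\sf H}M(u)e(y)$ with $M(u)$ Hermitian. We claim that
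\begin{equation}\label{Frob}
\|M(u)\|_F\lesssim\sqrt T\,|u| .
\end{equation}
Indeed, each $y(t)$ is a linear form in $e(y)$ of norm at most $\sqrt{2T}$. So $s(0)$, $g(0)$ and $\im s(1)=\im\sum_td(t+1)\overline{y(t)}$ have matrices of Frobenius norm $O(T^2)$, $O(T)$ and $O(T)$. In a linear combination of the $g(k)$ with coefficient vector $u$, each of the three terms of \eqref{gk} contributes at most $\sqrt{2T}\,|u|$. This proves \eqref{Frob}.

For the first antenna, $W(\alpha\mathbf 1+\tilde y_1)=\alpha^2W(\mathbf 1)+\alpha\Lambda e_1+W(\tilde y_1)$, where $\Lambda$ is the real-linear map
\[
\Lambda e(y)=\Big(\frac{2\re\sum_ty(t)}{T^{3/2}},\ \frac{2\re(y(0)+y(T-1))}{\sqrt T},\ \frac{\im(y(T-1)-y(0))}{\sqrt T},\ \big(d(k)-\overline{d(T-k)}\big)_{k=1}^{L-1}\Big).
\]
We show that $\Lambda$ has a right inverse of norm $O(1)$. Given a target $u$, set $d(1),\ldots,d(L-1)$ equal to its complex coordinates, and set the other entries of $e$ to zero. The complex coordinates are then correct, and the first three are $O(|u|)$. To correct those, let $\mathcal I=\{L,\ldots,T-L\}$ and $m=\lfloor|\mathcal I|/2\rfloor\ge T/6$. The following three vectors $e$ have norm at most one and do not affect the complex coordinates.
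\begin{itemize}
\item The constant sequence $\sqrt T$ gives $(2,4,0)$.
\item Increments $1/\sqrt T$ on the first $m$ indices of $\mathcal I$, and $-1/\sqrt T$ on the next $m$, give $(2m^2/T^2,0,0)$.
\item Increments $i/\sqrt T$ on $\mathcal I$ give $(0,0,|\mathcal I|/T)$.
\end{itemize}
So the right inverse exists, and the smallest eigenvalue of $\Lambda\Lambda^{\sf T}$ is $\gtrsim1$.

\emph{Step 4: comparing the laws.} Under $H_i$, we have $W-\alpha^2W(\mathbf 1)=X_i+Q_i+V_i$, where
\[
X_i=\alpha\Lambda e_1,\qquad Q_i=W(\tilde y_1)-\E W(\tilde y_1),\qquad V_i=\E W(\tilde y_1)+\sum_{n\ge2}W(\tilde y_n).
\]
The vector $V_i$ is independent of $(X_i,Q_i)$. The vector $X_i$ is Gaussian, and all eigenvalues of its covariance are $\gtrsim NP$. By (F1), \eqref{Gam} and \eqref{Frob}, $\E|Q_i|^2\lesssim LT$. Lemma~\ref{L:tv} and (F2) therefore give
\[
\TV(X_i+Q_i,X_i)\lesssim\sqrt{\frac{LT}{NP}}\lesssim C_1^{-1/2},\qquad\TV(X_0,X_1)\lesssim\Delta\sqrt L\le\sqrt{c_0}.
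\]

Couple $V_0$ and $V_1$ by taking $e_n=\Gamma_i^{1/2}\xi_n$, $n\ge2$, with the same standard vectors $\xi_n$. The matrix square root is Lipschitz on matrices $\succeq I/4$, so $\|\Gamma_0^{1/2}-\Gamma_1^{1/2}\|\lesssim\Delta$. By (F1) and \eqref{Frob}, each coordinate of $V_0-V_1$ has variance $O(NT\Delta^2)$. For a unit vector $u$,
\[
|u^{\sf T}\E(V_0-V_1)|=N\,\big|\tr\big(M(u)(\Gamma_0-\Gamma_1)\big)\big|\lesssim N\sqrt T\cdot\Delta\sqrt T .
\]
Hence $\E|V_0-V_1|^2\lesssim\Delta^2(NTL+N^2T^2)$. Conditioning on $(V_0,V_1)$ and using (F2),
\[
\TV(X_1+V_0,X_1+V_1)\lesssim\Delta\sqrt{TL/P}+\Delta\sqrt{NT^2/P}\lesssim\sqrt{c_0}.
\]
By the triangle inequality, and after averaging over $\alpha$, the two laws of $W$ are at distance at most $0.03+O(C_1^{-1/2}+c_0^{1/2})$. This is below $1/2$ for suitable $C_1$ and $c_0$. Applying (F3) to the coefficient $a_2$ completes the proof.

\subsection{Proof of Theorem~\ref{T:one}: upper bound}\label{A:up}
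Let $\Psi_T$ be $\Psi$ with $q(k)$ replaced by $q_T(k)=q(k)-2v(k)/(T-1-k)$. By Lemma~\ref{L:cov}(ii), $|a-a'|\lesssim|\Psi_T(a)-\Psi_T(a')|$ on $\cK$ when $T\ge T_0$. Given an estimate $\hat\Psi$, let $\hat a$ minimize $|\hat\Psi-\Psi_T(\cdot)|$ over $\cK$. Then $|\hat a-a|\lesssim|\hat\Psi-\Psi_T(a)|$, so it suffices to estimate each coordinate of $\Psi_T$ at the rate \eqref{rate}. We clip all estimates to a fixed bounded interval containing the possible values. An event of probability $\eta$ then adds only $O(\eta)$ to the mean square error.

\emph{Step 1: the ratios.} Let $\hat r(k)=\re s(k)/(N(T-k))-\sigma^21_{k=0}$, which is unbiased for $r(k)$. The variable $\hat r(0)$ is an average of $N$ independent terms with fourth moments $O(r(0)^4)$. Hence
\begin{equation}\label{good}
r(0)/2\le\hat r(0)\le2r(0)
\end{equation}
except with probability $O(N^{-2})=O(1/(NT))$. For $1\le k\le p$,
\[
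2\re s(k)=2s(0)-\sum_{t<k}|\by(t)|^2-\sum_{t\ge T-k}|\by(t)|^2-\sum_{t=0}^{T-1-k}|\by(t+k)-\by(t)|^2 .
\]
Each $|\by(t)|^2$, and also $s(0)/T$, has variance $O(Nr(0)^2)$. The last sum has variance $O(NT)$ by (F1) and Lemma~\ref{L:cov}(i). It follows that $\var(\hat r(k)-\hat r(0))\lesssim r(0)^2/(NT)$. The same lemma gives $\var\hat r(0)\lesssim r(0)^3/(NT)$ and $1-r(k)/r(0)=O(1/r(0))$. Thus the centered variable $\hat r(k)-\hat r(0)r(k)/r(0)$ has variance $O(r(0)^2/(NT))$. By \eqref{good}, the ratio $\hat r(k)/\hat r(0)$ estimates $r(k)/r(0)$ with mean square error $O(1/(NT))$.

\emph{Step 2: moderate power.} For $1\le j\le p-1$, let
\[
\hat q(j)=\frac{\re g(j)}{N(T-1-j)}+\frac{T\sigma^2}{T-2}1_{j=1}.
\]
By \eqref{gk}, \eqref{dy} and its time reversal, $\E\hat q(j)=q_T(j)$. The boundary terms in \eqref{gk} have variance $O(Nr(0))$, and the remaining sum has variance $O(NT)$. So
\begin{equation}\label{mod}
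\E|\hat q(j)-q_T(j)|^2\lesssim\frac1{NT}+\frac{r(0)}{NT^2}.
\end{equation}

\emph{Step 3: high power.} Here we estimate $q$ from the fluctuations of the boundary terms. If $L<4p$, set $\check q(j)=0$. Otherwise, let $J$ be the set of integers in $[L/2,L-p]$, so that $|J|\ge L/4$, and set
\[
\check q(j)=\frac{T}{2s(0)|J|}\sum_{k\in J}\re\big[g(k+j)\overline{g(k)}\big]+\sigma^21_{j=1}.
\]
We claim that
\begin{equation}\label{high}
r(0)\ge NT^2/(2L)\quad\Longrightarrow\quad\E|\check q(j)-q_T(j)|^2\lesssim1/L .
\end{equation}
This is immediate if $L<4p$. Otherwise, write $\bd(k)=\beta_k\by(0)+\tilde\bd(k)$ with $\tilde\bd$ independent of $\by(0)$. By \eqref{dy}, $\beta_k$ is real and $O(1/r(0))$. Put $\alpha=|\by(0)|$ and $\eta(k)=\langle\tilde\bd(k),\by(0)\rangle/\alpha$. The sequence $\eta$ is circular Gaussian with covariance $q_\sigma(k-l)+O(1/r(0))$. Its covariance matrix is dominated by that of $d_n$, so it has norm $O(1)$. By \eqref{gk}, $g(k)=\alpha D(k)+Z(k)$, where
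\begin{align*}
D(k)&=\eta(k)-\overline{\eta(T-k)},\\
Z(k)&=(\beta_k-\beta_{T-k})\alpha^2-\langle\by(T-1)-\by(0),\bd(T-k)\rangle+\sum_{t=1}^{T-1-k}\langle\bd(t+k),\bd(t)\rangle .
\end{align*}

We have $\E[D(k+j)\overline{D(k)}]=2q_\sigma(j)+O(1/r(0))$, and the real and imaginary parts of $D$ have a joint covariance matrix of norm $O(1)$. Hence
\[
S_j=\frac1{2|J|}\sum_{k\in J}\re\big[D(k+j)\overline{D(k)}\big]
\]
satisfies $\E|S_j-q_\sigma(j)|^2\lesssim1/L$. Likewise, $L^{-1}\sum_{L/2\le k<L}|D(k)|^2$ has mean $O(1)$ and variance $O(1/L)$.

Next let $L/2\le k<L$. The first term of $Z(k)$ has second moment $O(N^2)$. By Lemma~\ref{L:cov}(i), the second has mean $O(N)$, the third has mean $O(NT|q(k)|)$, and both have variance $O(NT)$. Therefore
\[
\frac{\E|Z(k)|^2}{Nr(0)}\lesssim\frac{N+T}{r(0)}+\frac{NT^2}{r(0)}\Big(\frac1{r(0)^2}+(2/3)^L\Big)\lesssim\frac1L,
\]
where we used $r(0)\ge NT^2/(2L)\ge T$ and $L^2\lesssim NT$. So $Y^2=(LNr(0))^{-1}\sum_{L/2\le k<L}|Z(k)|^2$ has mean $O(1/L)$.

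Finally, $|y_n(t)|^2-|y_n(0)|^2$ is centered and has variance $O(Tr(0))$, because $\E|y_n(t)-y_n(0)|^2\lesssim T$. So $Y'=(s(0)/T-\alpha^2)/(Nr(0))$ has second moment $O(1/N)=O(1/L)$.

By Chebyshev's inequality, outside an event of probability $O(1/L)$ we have $\alpha^2\ge Nr(0)/2$, $|Y'|\le1/4$, $Y\le1$, and a bounded average of $|D(k)|^2$. In that case $\alpha^2T/s(0)=1+O(|Y'|)$, and the Cauchy--Schwarz inequality gives
\[
|\check q(j)-q(j)|\lesssim|S_j-q_\sigma(j)|+|Y'|+Y .
\]
Since $q_T(j)-q(j)=O(1/T)$, this proves \eqref{high}.

\emph{Step 4: selection.} Use $\hat q$ if $\hat r(0)\le NT^2/L$, and $\check q$ otherwise. On the event \eqref{good}, the first is used only if $r(0)\le2NT^2/L$, and the second only if $r(0)\ge NT^2/(2L)$. By \eqref{mod} and \eqref{high}, the mean square error is $O\big(1/(NT)+\min\{r(0)/(NT^2),1/L\}\big)$, as required.

\subsection{Proof of Theorem~\ref{T:two}}\label{A:two}
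Fix $N$, $T$, and $\omega\in(0,\pi)$ with $\sin(\omega T)\ne0$. Let $\Delta=c_0/\sqrt L$ for a small absolute constant $c_0$. For $b\in\{0,\Delta\}$ and small $\tau>0$, take
\[
A(z)=(1-\zeta z)(1-\bar\zeta z)(1-bz),\qquad\zeta=\rho e^{i\omega},\qquad4\sin^2\omega\,(1-\rho^2)\,|1-be^{i\omega}|^2=\tau^2 .
\]
The last equation defines $\rho=\rho(b,\tau)$. The two values of $a_3=\rho^2b$ differ by at least $\Delta/2$ for small $\tau$. All limits below are as $\tau\to0$, and in this proof only, $O(\cdot)$ may depend on the fixed quantities.

\emph{Step 1: the slow modes become independent of the rest.} Filtering $h_n$ by $(1-\zeta z)(1-\bar\zeta z)$ gives a stationary AR(1) process $u_n$ with pole $b$ and covariance $r_u(k)=b^{|k|}/(1-b^2)$. With $\psi_j=(\zeta^{j+1}-\bar\zeta^{j+1})/(\zeta-\bar\zeta)$, we have for $t\ge0$
\[
h_n(t)=c_n^+\zeta^t+c_n^-\bar\zeta^t+\sum_{j=0}^t\psi_ju_n(t-j),\qquad c_n^+=\frac{\zeta}{\zeta-\bar\zeta}\sum_{m\ge1}\zeta^mu_n(-m),
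\]
where $c_n^-$ is obtained by exchanging $\zeta$ and $\bar\zeta$. Summing geometric series gives
\[
\E|c_n^\pm|^2=\frac{\rho^2}{4\sin^2\omega\,(1-\rho^2)}\sum_kr_u(k)\rho^{|k|}e^{i\omega k}=\frac{1+o(1)}{\tau^2}.
\]
Also $\E[c_n^+\overline{c_n^-}]=O(1)$, because $e^{2i\omega}\ne1$, and $\E[c_n^\pm\overline{u_n(t)}]=O(1)$. The covariance of $(\tau c_n^+,\tau c_n^-,u_n(0),\ldots,u_n(T-1))$ thus converges to a nonsingular block diagonal matrix whose first block is $I_2$. At a cost $o(1)$ in $\TV$, we may replace the $\tau c_n^\pm$ by independent $\CN(0,1)$ variables $\xi_n^\pm$ that are independent of $(u,w)$.

\emph{Step 2: linearization.} Condition on $\xi$. Its law does not depend on $b$, and as an $N\times2$ matrix it has rank two almost surely. Let
\[
m_n(t)=\xi_n^+e^{i\omega t}+\xi_n^-e^{-i\omega t},\qquad\tilde y_n(t)=\sum_{j=0}^t\frac{\sin((j+1)\omega)}{\sin\omega}u_n(t-j)+w_n(t).
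\]
Since $1-\rho=O(\tau^2)$, the data equal $\tau^{-1}m+\tilde y$ plus a term that is affine in $u$ with coefficients $O(\tau)$. Write $S(y)\in\R^{2L+1}$ for the lag sums $s(0),\ldots,s(L)$ of an array $y$. Then
\[
\tau S(y)-\tau^{-1}S(m)=\Lambda_\xi\tilde y+Q_\tau .
\]
Here $\Lambda_\xi$ is real-linear, and $Q_\tau$ is a polynomial of degree at most two in $(u,w)$ with $\E|Q_\tau|^2\to0$. Neither $\Lambda_\xi$ nor the centering $\tau^{-1}S(m)$ depends on $b$.

\emph{Step 3: the linear term is nondegenerate.} A nonzero linear functional of $S(y)$ has the form $\sum_ny_n^{\sf H}My_n$ for a nonzero Hermitian Toeplitz matrix $M=(M_{j-t})_{j,t=0}^{T-1}$. Its value on $\Lambda_\xi\tilde y$ is $2\re\sum_n(Mm_n)^{\sf H}\tilde y_n$. Each $\tilde y_n$ has nonsingular covariance, since its convolution matrix is unit triangular. If the variance were zero, then $Mm_n=0$ for all $n$. As $\xi$ has rank two, this gives
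\[
\sum_{t=0}^{T-1}M_{j-t}z^t=0\qquad\text{for }0\le j\le T-1\text{ and }z=e^{\pm i\omega}.
\]
Subtracting $z$ times equation $j-1$ from equation $j$ gives $M_j=z^TM_{j-T}$ for $1\le j\le T-1$. The two values of $z^T$ differ, so $M_j=M_{j-T}=0$. Equation $0$ then gives $M_0=0$, a contradiction.

\emph{Step 4: conclusion.} By Lemma~\ref{L:tv}, $\TV(\Lambda_\xi\tilde y+Q_\tau,\Lambda_\xi\tilde y)\to0$ under each hypothesis. The spectral densities of $u_n$ are $1$ and $|1-\Delta e^{i\theta}|^{-2}$. So the two covariances of $\Lambda_\xi\tilde y$ agree within a factor $1\pm3\Delta$ when $c_0$ is small. By (F2), the two laws of $\Lambda_\xi\tilde y$ are at distance at most $3C\Delta\sqrt{2L+1}\le1/4$ for a suitable absolute $c_0$. We average over $\xi$ using dominated convergence. The two laws of $S(y)$ are then at distance at most $1/2$ for small $\tau$, and (F3) proves the theorem.

\subsection{Proof of Theorem~\ref{T:ach}}\label{A:ach}
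(a) Let $\varphi_n(t)=(y_n(t-1),\ldots,y_n(t-p))^{\sf T}$. Let $\operatorname{avg}$ denote the average over $n$ and over $p\le t<T$, and set
\[
\hat R=\operatorname{avg}\overline{\varphi_n(t)}\varphi_n(t)^{\sf T}-\sigma^2I,\qquad\tilde a=\hat R^{-1}\operatorname{avg}\overline{\varphi_n(t)}y_n(t).
\]
Let $\hat a$ be the projection of $\re\tilde a$ onto the cube $[-2^p,2^p]^p\supset\cA$, or zero if $\hat R$ is singular.

The matrix $R=\E\hat R=(r(i-j))_{i,j=1}^p$ is $\succeq4^{-p}I$, so $R^{-1/2}\varphi_n(t)$ has covariance of norm $O(1)$. The entries of $R^{-1/2}\hat RR^{-1/2}-I$ are therefore averages of $N$ independent centered variables with bounded fourth moments. Hence $\hat R\succeq R/2$ except with probability $O(N^{-2})=O(1/(NT))$.

Put $\varepsilon_n(t)=y_n(t)-\varphi_n(t)^{\sf T}a=x_n(t)+w_n(t)-\sum_ia_iw_n(t-i)$. Then
\[
\tilde a-a=\hat R^{-1}Z,\qquad Z=\operatorname{avg}\overline{\varphi_n(t)}\varepsilon_n(t)+\sigma^2a,\qquad\E Z=0 .
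\]
Let $\chi(t)$ be a coordinate of $R^{-1/2}\varphi_n(t)$. By circular Gaussianity, the covariance of $\overline{\chi(t)}\varepsilon_n(t)$ and $\overline{\chi(t')}\varepsilon_n(t')$ is $\E[\overline{\chi(t)}\chi(t')]\,\E[\varepsilon_n(t)\overline{\varepsilon_n(t')}]$. This is $O(1)$, and it vanishes for $|t-t'|>p$. So $\E|R^{-1/2}Z|^2\lesssim1/(NT)$. When $\hat R\succeq R/2$, we have $|\tilde a-a|\le2^{p+1}|R^{-1/2}Z|$, which proves (a).

(b) For $1\le j\le p-1$, the boundary terms of $g(j)+\overline{g(T-j)}$ in \eqref{gk} combine to
\[
\langle\bd(j),\by(0)-\by(T-1)\rangle+\langle\by(0)-\by(T-1),\bd(T-j)\rangle .
\]
By Lemma~\ref{L:cov}(i), this has mean $O(N)$ and variance $O(NT)$, whatever the power. The remaining sums have mean $NTq_\sigma(j)+O(N)$ and variance $O(NT)$. Thus $\re[g(j)+g(T-j)]/(NT)+\sigma^21_{j=1}$ estimates $q(j)$ with mean square error $O(1/(NT)+1/T^2)=O(1/(NT))$. We combine it with the ratios of Step~1 in Appendix~\ref{A:up} and minimize the distance to $\Psi$ over $\cK$. Lemma~\ref{L:cov}(ii) gives the claim.

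\subsection{Proof of Corollary~\ref{C:track}}\label{A:track}
Integrals and $L^2$ norms are taken over the unit circle with normalized measure. Factor $1+\sigma^2|A|^2=\kappa|F|^2$, where $F$ has degree at most $p$, $F(0)=1$, and $F$ has no zeros in the closed unit disc. Then $\int\log|F|=0$, $\kappa\asymp1$, and $|F|\asymp1$ on the circle. The prediction error filter of the genie is $G_a=A/F$. A predictor with error filter $G=1-\sum_j\phi_jz^j$ has tracking gap
\[
\int|G-G_a|^2\,(\sigma^2+|A|^{-2})\ge4^{-p}\|G-G_a\|_2^2 .
\]
By (F3), applied to the pairs of channels in Appendices~\ref{A:low} and~\ref{A:two}, it suffices to show that $|a-a'|\lesssim\delta:=\|G_a-G_{a'}\|_2$ on $\cA$.

We have $|F|^{-2}=\kappa-\sigma^2|G_a|^2$. Let $F'$ and $\kappa'$ correspond to $a'$. By the mean value theorem,
\[
\log|F'|^2-\log|F|^2=\nu\cdot\big[\kappa-\kappa'-\sigma^2(|G_a|^2-|G_{a'}|^2)\big]
\]
for a positive function $\nu\asymp1$. The left side integrates to zero, and $G_a$ and $G_{a'}$ are $O(1)$. So $|\kappa-\kappa'|\lesssim\delta$, and the left side has $L^2$ norm $O(\delta)$.

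The Fourier coefficients of $\log|F|^2$ of index $1,\ldots,p$ are Taylor coefficients of $\log F$, and are bounded by $p$. The coefficients of $F$ are fixed polynomials in them. Hence $\|F-F'\|_2\lesssim\delta$, and
\[
|a-a'|=\|FG_a-F'G_{a'}\|_2\lesssim\delta .
\]

\end{document}
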